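\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{dsfont}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\pen{{\mathrm{pen}}}
\def\PEN{{\mathrm{Pen}}}
\def\1{\mathds{1}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}

\begin{document}

\title[Transition density of a hidden Markov chain]{Adaptive estimation of the
transition density of a hidden Markov chain: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary Markov chain is observed through an additive noise with known law.
Lacour estimated its transition density by a quotient of two penalized
deconvolution estimators, and bounded the three $L^2$ risks by means of
Talagrand's inequality, Berbee's coupling and Viennet's variance inequality.
We give a short and self-contained proof of these bounds which uses none of those
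tools. The estimators and the assumptions are unchanged, and smaller penalties
are allowed. Every deviation bound comes from the inequality
$e^y\leq 1+y+y^2$, $|y|\leq 1$, applied to real random variables.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
Y_k=X_k+\varepsilon_k,\qquad k=1,\dots,n+1,
\end{equation}
where $(X_k)$ is a stationary real Markov chain and the errors $\varepsilon_k$ are
i.i.d., independent of the chain, with a known density $q$. The transition density
of the chain is $\Pi=F/f$, where $f$ and $F$ are the densities of $X_1$ and of
$(X_1,X_2)$.

The estimation of $\Pi$ was considered by \cite{clem}, who used wavelet
thresholding for ordinary smooth noise. \cite{lacour} estimates $f$ and $F$ by
model selection, in the spirit of \cite{BBM} and \cite{CRT}. She proves an oracle
inequality for each of them, for ordinary smooth as well as supersmooth noise, and
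her main theorem transfers these bounds to the quotient. Closely related results on
$f$ are due to \cite{CDT}, and an estimator of $\Pi$ which is not a quotient is
studied in \cite{lacourLS}. The usual route to such results combines Berbee's
coupling with Talagrand's inequality for suprema of empirical processes. In
\cite{lacour} this inequality is applied three times, and its parameters are
computed in the sine cardinal basis with the help of a variance inequality of
\cite{viennet}. Proofs which need only scalar deviation bounds, one frequency at a
time, were given by \cite{DK} and, for directly observed mixing sequences, by
\cite{ADD}. But they concern other estimators and they lose a logarithmic factor.

Our purpose is to prove the three theorems of \cite{lacour} by elementary means and
with no loss. From that paper we keep the decomposition of the error into a noise
term and a chain term, the separation of odd and even indices, and the algebra of
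the contrast and of the quotient. The three applications of Talagrand's inequality
are replaced as follows.
\begin{itemize}
\item In the Fourier domain, each observation contributes a vector whose squared
norm is not random, and is exactly the variance factor in the penalty. So nothing
is lost in a two-line pathwise inequality which bounds the norm of the noise term
by a constant plus a \emph{real} martingale. This way of treating a norm is
borrowed from \cite{RS}.
\item The chain term is not amplified by the deconvolution, so the penalty exceeds
its size by a power of the cut-off. This margin lets us treat it one frequency at a
time, as in \cite{ADD}, but without a logarithmic loss. Mixing is used only to
bound the tail of one real sum.
\item The quotient needs no further probabilistic argument. The two preceding
bounds control the \emph{length} of the set on which the denominator is too small.
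\end{itemize}

We refer throughout to the arXiv version of \cite{lacour}. The argument written
there uses $q\in L^2$ and $F\in L^\infty$, which are not among the assumptions, and
in the proof of the main theorem it bounds by $O(n^{-2})$ a probability which has to
be $O(n^{-3})$. These difficulties do not arise below, and we obtain the theorems
under the assumptions as stated.

Sections 2 and 3 set out the assumptions and the estimators. The results are stated
in Section 4 and illustrated in Section 5. Section 6 contains the proofs, which
rely on none of the works cited.

\section{Notations and Assumptions}

We handle $f$ and $F$ together. Let $d\in\{1,2\}$ and
\begin{align*}
&g=f, &&\X_k=X_k, &&\Y_k=Y_k, &&\psi(u)=q^*(u) &&(d=1),\\
&g=F, &&\X_k=(X_k,X_{k+1}), &&\Y_k=(Y_k,Y_{k+1}), &&\psi(u)=q^*(u_1)q^*(u_2) &&(d=2).
\end{align*}
Here $t^*(u)=\int e^{-iu\cdot x}t(x)dx$ is the Fourier transform. We write
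$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of
$L^2(\R^d)$, and $\|\cdot\|_\infty$ for the essential supremum. With
$d\mu=(2\pi)^{-d}du$, Parseval's formula reads $\|t\|^2=\int|t^*|^2d\mu$. The
Lebesgue measure of a set $G$ is $|G|$, and $[y]_+=\max(y,0)$.

The total variation distance between two laws is $\sup_A|P(A)-P'(A)|$. For
$j\geq1$, the mixing coefficient $\beta_j$ is the supremum over $i$ of the distance
between the law of the pair $((X_k)_{k\leq i},(X_k)_{k\geq i+j})$ and the product
of its two marginals. We set $\beta_0=1$. The assumptions are those of
\cite{lacour}.
\begin{description}
\item[A1] $q^*(u)\neq0$ for every $u$.
\item[A2] For some $s\geq0$, $b>0$, $k_0,k_1>0$ and $\gamma\in\R$, with $\gamma>0$
when $s=0$,
$$k_0\leq |q^*(u)|\,(1+u^2)^{\gamma/2}\exp(b|u|^s)\leq k_1\qquad(u\in\R).$$
\item[A3] $(X_k)$ is stationary and $X_1$ has density $f$.
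\item[A4] For all $j\geq 1$, $\beta_j\leq Me^{-\theta j}$ with $\theta>0$, or
$\beta_j\leq Mj^{-\theta}$ with $\theta>6$.
\end{description}
We use A4 only through the bound $\beta_j\leq Cj^{-6}$. Finally,
$\mathcal{A}_{\delta,r,a}(l)$, with $r\geq0$ and $a,l>0$, is the set of densities
$f$ such that $\int|f^*(u)|^2(1+u^2)^\delta\exp(2a|u|^r)du\leq l$.

\section{Estimation procedure}

We recall the estimators of \cite{lacour} and write them in the Fourier domain.

\subsection{Projection spaces}
For an integer $m\geq1$ let $Q_m=[-\pi m,\pi m]^d$, so that $\mu(Q_m)=m^d$. Let
$S_m$ be the space of real functions in $L^2(\R^d)$ whose Fourier transform
vanishes outside $Q_m$. These are the nested spaces spanned by the sine cardinal
bases. Define $g_m\in S_m$ by $g_m^*=g^*\1_{Q_m}$; if $g\in L^2$, it is the
orthogonal projection of $g$. We also set
$$\|h\|_m^2=\int_{Q_m}|h|^2d\mu,\qquad
\Delta(m)=\frac1{2\pi}\int_{-\pi m}^{\pi m}\frac{du}{|q^*(u)|^{2}},\qquad
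D_m=\Delta(m)^d.$$
Thus $D_m=\|1/\psi\|_m^2$, and $D_m\geq m^d$ because $|\psi|\leq1$.

\subsection{Estimation of $f$ and $F$}
The contrast is
$$\gamma_n(t)=\|t\|^2-\frac2n\sum_{k=1}^nv_t(\Y_k),\qquad
v_t(y)=\int e^{iu\cdot y}\frac{t^*(u)}{\psi(-u)}d\mu(u).$$
Define $\hat g_m\in S_m$ by
\begin{equation}\label{ghat}
\hat g_m^*=\1_{Q_m}\frac1n\sum_{k=1}^n\zeta_k,\qquad
\zeta_k(u)=\frac{e^{-iu\cdot\Y_k}}{\psi(u)}.
\end{equation}
Since $v_t(\Y_k)=\int t^*\overline{\zeta_k}\,d\mu$, Parseval's formula gives
\begin{equation}\label{contrast}
\gamma_n(t)=\|t\|^2-2\langle t,\hat g_m\rangle\qquad(t\in S_m).
\end{equation}
Hence $\hat g_m$ is the minimizer of $\gamma_n$ on $S_m$. We write $f_m,\hat f_m$
for $g_m,\hat g_m$ when $d=1$, and $F_m,\hat F_m$ when $d=2$. The collections of
models, supposed nonempty, are
$$\mathcal{M}_n=\{m\geq1:\Delta(m)\leq n\},\qquad
\mathbb{M}_n=\{m\geq1:\Delta^2(m)\leq n\}.$$
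Let $\hat m$ minimize $\gamma_n(\hat f_m)+\pen(m)$ over $\mathcal{M}_n$, and let
$\hat M$ minimize $\gamma_n(\hat F_m)+\PEN(m)$ over $\mathbb{M}_n$. The adaptive
estimators are $\tilde f=\hat f_{\hat m}$ and $\tilde F=\hat F_{\hat M}$.

\subsection{Estimation of $\Pi$}
Fix a compact set $B\subset\R$ on which two more assumptions hold.
\begin{description}
\item[A5] $f\geq f_0$ on $B$, for some $f_0>0$.
\item[A6] $\Pi\leq\|\Pi\|_{B,\infty}<\infty$ on $B^2$.
\end{description}
With the convention $0/0=0$, let
\begin{equation}\label{pihat}
\tilde\Pi(x,y)=
\begin{cases}
\tilde F(x,y)/\tilde f(x)&\text{if }|\tilde F(x,y)|\leq n|\tilde f(x)|,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Its error is measured by $\|T\|_B^2=\iint_{B^2}T^2(x,y)dxdy$.

\section{Results}

We begin with the two oracle inequalities. Let
$$\rho_d=[s-d(1-s)_+]_+ .$$
In both statements $K$ is a constant which depends only on $k_0,k_1,b,\gamma,s$,
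and $C$ depends only on these and on $M,\theta$.

\begin{thm}\label{thf}
Assume A1--A4. If $\pen(m)\geq K(\pi m)^{\rho_1}\Delta(m)/n$ for all $m$, then
$$\E\|\tilde f-f\|^2\leq\inf_{m\in\mathcal{M}_n}\{3\|f_m-f\|^2+4\,\pen(m)\}+\frac Cn.$$
The same holds if $\mathcal{M}_n$ is replaced by any nonempty subset, both in the
definition of $\hat m$ and in the infimum.
\end{thm}

\begin{thm}\label{thF}
Assume A1--A4. If $\PEN(m)\geq K(\pi m)^{\rho_2}\Delta^2(m)/n$ for all $m$, then
$$\E\|\tilde F-F\|^2\leq\inf_{m\in\mathbb{M}_n}\{3\|F_m-F\|^2+4\,\PEN(m)\}+\frac Cn.$$
\end{thm}

The penalties of \cite{lacour} have the same form, with the exponents
$[s-(1-s)_+/2]_+\geq\rho_1$ and $[s-(1-s)_+]_+\geq\rho_2$. Her Theorems 1 and 2 are
therefore contained in the above. The rates in her Corollaries 1 and 2 follow from
them by a deterministic optimization in $m$, which we do not repeat. As in that
paper, the penalties do not involve the mixing coefficients.

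We come to the main theorem, which is Theorem 3 of \cite{lacour}.

\begin{thm}\label{thpi}
Assume A1--A6 and $f\in\mathcal{A}_{\delta,r,a}(l)$ with $\delta>1/2$. Let $\hat m$
be selected among the $m\in\mathcal{M}_n$ which satisfy
\begin{equation}\label{restr}
m\geq\ln\ln n\qquad\text{and}\qquad m\Delta(m)\leq\frac n{(\ln n)^2}.
\end{equation}
Then there is a constant $C$ such that, for all large $n$,
$$\E\|\tilde\Pi-\Pi\|_B^2\leq\frac8{f_0^2}\,\E\|\tilde F-F\|^2
+\frac{8\|\Pi\|_{B,\infty}}{f_0^2}\,\E\|\tilde f-f\|^2+\frac Cn.$$
\end{thm}

\section{Examples}

In both examples we take the smallest penalties allowed above.

\subsection{Gamma noise}
Let $\varepsilon_1$ have the Gamma law with shape $\alpha>0$. Then
$|q^*(u)|=(1+u^2)^{-\alpha/2}$ and $\Delta(m)\leq Cm^{2\alpha+1}$. If the hidden
chain is a stationary Gaussian autoregression of order 1, both squared biases are
$O(e^{-cm^2})$. Taking $m=\lceil(c^{-1}\ln n)^{1/2}\rceil$ in Theorems \ref{thf} and
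\ref{thF}, we get from Theorem \ref{thpi}
$$\E\|\tilde\Pi-\Pi\|_B^2\leq C\frac{(\ln n)^{2\alpha+1}}n.$$
This includes the range $\alpha\leq1/2$, in which $q$ is not square integrable.

\subsection{Stable noise}
Let $q^*(u)=\exp(-|u|^s)$ with $0<s\leq2$. The penalty for $f$ is a constant multiple
of the variance bound $\Delta(m)/n$ when $s\leq1/2$, and the penalty for $F$ is a
constant multiple of $\Delta^2(m)/n$ when $s\leq2/3$. The corresponding ranges in
\cite{lacour} are $s\leq1/3$ and $s\leq1/2$.

\section{Proofs}

The letters $c$ and $C$ stand for positive constants which may change from line to
line. Except in the proof of Theorem \ref{thpi}, they depend only on the constants
in A2 and A4. Since $e^y\leq1+y+y^2$ for $|y|\leq1$, a real random variable $U$ with
$|U|\leq1$ and $\E[U|\mathcal F]=0$ satisfies
\begin{equation}\label{mgf}
\E[e^U|\mathcal F]\leq\exp(\E[U^2|\mathcal F]).
\end{equation}

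Let $\E_X$ be the expectation given the whole chain. As
$\E_X\zeta_k(u)=e^{-iu\cdot\X_k}$, formula \eqref{ghat} gives
$\sqrt n(\hat g_m-g_m)^*=\1_{Q_m}(Z_1+Z_2)$, where
$$Z_1=\frac1{\sqrt n}\sum_{k=1}^n(\zeta_k-\E_X\zeta_k),\qquad
Z_2(u)=\frac1{\sqrt n}\sum_{k=1}^n\big(e^{-iu\cdot\X_k}-g^*(u)\big)$$
are the noise term and the chain term. Consequently
\begin{equation}\label{split}
V_m:=\|\hat g_m-g_m\|^2=\frac1n\|Z_1+Z_2\|_m^2
\leq\frac2n\big(\|Z_1\|_m^2+\|Z_2\|_m^2\big),
\end{equation}
and $V_m$ is nondecreasing in $m$. Set
\begin{equation}\label{sigma}
\sigma_m^2=\min\Big\{1,\ \frac{\sup_{Q_m}|\psi|^{-2}}{D_m}\int_{Q_{2m}}|\psi|\,d\mu\Big\}.
\end{equation}
The three theorems follow from the next two bounds.

\begin{prop}\label{noise}
For all $m\geq1$ and $1\leq x\leq\sqrt n$,
$$\E\big[\|Z_1\|_m^2-800(1+x\sigma_m^2)D_m\big]_+\leq64D_me^{-3x}.$$
\end{prop}

\begin{prop}\label{chain}
For all $m\geq1$ and $z\geq0$,
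$$\E\big[\|Z_2\|_m^2-zm^d\big]_+\leq Cm^d\big(e^{-cz^{1/4}}+n^{-5/2}\big).$$
\end{prop}

\subsection{Proof of Theorems \ref{thf} and \ref{thF}}

In both dimensions we write $\pen$ for the penalty,
$\mathcal M\subset\{m:D_m\leq n\}$ for the collection, $\hat m$ for the selected
model and $\tilde g=\hat g_{\hat m}$. We may suppose that $g\in L^2$, since
otherwise the bound to be proved is infinite.

Fix $m\in\mathcal M$ and let $m'=\max(m,\hat m)$. We have
$\gamma_n(\tilde g)+\pen(\hat m)\leq\gamma_n(g_m)+\pen(m)$. By \eqref{contrast},
applied in $S_{m'}$, this reads
$$\|\tilde g-g\|^2\leq\|g_m-g\|^2+2\langle\tilde g-g_m,\hat g_{m'}-g_{m'}\rangle
+\pen(m)-\pen(\hat m).$$
The second term on the right is at most
$$\tfrac14\|\tilde g-g_m\|^2+4V_{m'}\leq
\tfrac12\|\tilde g-g\|^2+\tfrac12\|g_m-g\|^2+4V_{m'},$$
and $-\pen(\hat m)\leq\pen(m)-\pen(m')$. Therefore
\begin{equation}\label{basic}
\|\tilde g-g\|^2\leq3\|g_m-g\|^2+4\,\pen(m)+2\sum_{j\in\mathcal M}[4V_j-\pen(j)]_+.
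\end{equation}

For $j\in\mathcal M$, the number $x_j=\max(1,\ln D_j)$ lies in $[1,\sqrt n]$. By
Lemma \ref{calc} (see Section \ref{tech}), $D_j/j^d\geq cj^{\eta}$ with $\eta>0$,
and we can choose $K$, depending only on the constants in A2, so that
$$n\,\pen(j)\geq8\big\{800(1+x_j\sigma_j^2)D_j+D_j\big\}.$$
Use \eqref{split}, Proposition \ref{noise} with $x=x_j$ and Proposition \ref{chain}
with $z=D_j/j^d$. We obtain
$$n\,\E[4V_j-\pen(j)]_+\leq C\big(D_j^{-2}+j^de^{-cj^{\eta/4}}+j^dn^{-5/2}\big).$$
Since $j\leq j^d\leq D_j\leq n$ on $\mathcal M$, the sum of the right-hand side over
$j\in\mathcal M$ is bounded by a constant. It remains to take expectations in
\eqref{basic}.\qed

\subsection{Proof of Proposition \ref{noise}}

We work given the chain, in $L^2(Q_m,\mu)$ regarded as a real Hilbert space with
$\langle h,h'\rangle_m=\mathrm{Re}\int_{Q_m}\bar hh'd\mu$. Since
$\|\zeta_k\|_m^2=D_m$, the centered vectors
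$\xi_k=(\zeta_k-\E_X\zeta_k)/\sqrt{D_m}$ have norm at most $2$. For any $h$,
$$D_m\,\E_X\langle h,\xi_k\rangle_m^2\leq\E_X\Big|\int_{Q_m}\bar h\zeta_k\,d\mu\Big|^2.$$
The right-hand side is at most $D_m\|h\|_m^2$ by the Cauchy--Schwarz inequality. We
can also expand the square and use $|\E_Xe^{-i(u-v)\cdot\Y_k}|=|\psi(u-v)|$. With
$H=|h/\psi|$, this bounds it by
$$\iint_{Q_m\times Q_m}H(u)H(v)|\psi(u-v)|\,d\mu(u)d\mu(v)
\leq\|H\|_m^2\int_{Q_{2m}}|\psi|\,d\mu,$$
because $2H(u)H(v)\leq H(u)^2+H(v)^2$ (this is Schur's test). The two bounds
together give $\E_X\langle h,\xi_k\rangle_m^2\leq\sigma_m^2\|h\|_m^2$.

Let $T^o$ and $T^e$ be the sums of the $\xi_k$ over odd and over even $k\leq n$.
Given the chain, each sum has independent terms, and Lemma \ref{vector} applies to
it once the missing terms are replaced by $0$. The result follows from
$\|Z_1\|_m^2\leq2D_m(\|T^o\|_m^2+\|T^e\|_m^2)/n$.\qed

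\subsection{Proof of Proposition \ref{chain}}

Since $\mu(Q_m)=m^d$,
$$\E\big[\|Z_2\|_m^2-zm^d\big]_+\leq\int_{Q_m}\E\big[|Z_2(u)|^2-z\big]_+d\mu(u)
\leq m^d\sup_u\int_z^\infty P(|Z_2(u)|^2>y)\,dy.$$
So it is enough to show that, for all $u$ and all $y\geq1$,
\begin{equation}\label{tail}
P(|Z_2(u)|^2>y)\leq Ce^{-y^{1/4}/16}+Cn^{-5/2}y^{-7/4}.
\end{equation}
(The range $y<1$ matters only when $z<1$, and it is then absorbed in $C$.) This is a
crude inequality of Fuk--Nagaev type, compare \citet[Chapter 6]{rio}. We prove it by
the classical method of blocks, see e.g.\ \cite{yu}.

Let $U_k$ be the real part, or the imaginary part, of $e^{-iu\cdot\X_k}-g^*(u)$. It
is centered and $|U_k|\leq2$. The definition of the mixing coefficients gives
$|\E U_kU_{k+j}|\leq8\beta_{j-1}$ for $j\geq1$. So a sum of $N$ consecutive $U_k$
has variance at most $CN$.

Cut $\{1,\dots,n\}$ into consecutive blocks of length
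$\ell=\lceil n^{1/2}y^{1/4}\rceil$, the last one possibly shorter. Let $A_j$ be the
sum of the $U_k$ over the $j$-th block, and let $\Sigma$ be the sum of the $A_j$ over
the $j$ of one parity. If $|Z_2(u)|^2>y$, then one of the four sums $\Sigma$ (real or
imaginary, odd or even) exceeds $\sqrt{ny}/4$ in absolute value.

The variables $A_1,\dots,A_j$ are functions of $(X_k)_{k\leq j\ell+1}$, whereas
$A_{j+2}$ is a function of $(X_k)_{k\geq(j+1)\ell+1}$. Detaching the terms of
$\Sigma$ one at a time, starting from the last, we see that their joint law is within
total variation distance $(n/\ell)\beta_\ell$ of the product of its marginals. As
$|A_j|\leq2\ell$ and $\ell^2\geq n$, inequality \eqref{mgf} shows that under this
product law
$$\E\exp\Big(\pm\frac{\Sigma}{2\ell}\Big)\leq\exp\Big(\frac{Cn}{\ell^2}\Big)\leq C.$$
By Markov's inequality, we have under the true law
$$P\Big(|\Sigma|>\frac{\sqrt{ny}}4\Big)\leq
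C\exp\Big(-\frac{\sqrt{ny}}{8\ell}\Big)+\frac n\ell\,\beta_\ell.$$
Since $n^{1/2}y^{1/4}\leq\ell\leq2n^{1/2}y^{1/4}$ and $\beta_\ell\leq C\ell^{-6}$, this
proves \eqref{tail}.\qed

\subsection{Proof of Theorem \ref{thpi}}

Let $G=\{x\in B:\tilde f(x)<f_0/2\}$ and suppose that $n\geq2\|\Pi\|_{B,\infty}$. On
$B^2$, the value $0$ is then closer to $\Pi$ than any number of modulus larger than
$n$, so the truncation in \eqref{pihat} can only reduce the error. Hence, on
$(B\setminus G)\times B$,
$$|\tilde\Pi-\Pi|\leq\Big|\frac{\tilde F}{\tilde f}-\Pi\Big|
\leq\frac2{f_0}\big|\tilde F-F+\Pi\,(f-\tilde f)\big|.$$
On $G\times B$ we use $|\tilde\Pi-\Pi|\leq2n$. As
$\int_B\Pi^2(x,y)dy\leq\|\Pi\|_{B,\infty}$ for $x\in B$, we get
$$\|\tilde\Pi-\Pi\|_B^2\leq\frac8{f_0^2}\big(\|\tilde F-F\|^2
+\|\Pi\|_{B,\infty}\|\tilde f-f\|^2\big)+4n^2|B|\,|G|.$$
It remains to show that $\E|G|\leq Cn^{-3}$.

Take $d=1$ and let $m$ be the largest integer satisfying \eqref{restr}. It exists for
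large $n$, since $\lceil\ln\ln n\rceil$ then satisfies \eqref{restr} by Lemma
\ref{calc}. As $\delta>1/2$, the Cauchy--Schwarz inequality shows that $f^*$ is
integrable. Thus, for all $n$ beyond a nonrandom threshold,
$$\|f-f_{\hat m}\|_\infty\leq\int_{|u|>\pi\ln\ln n}|f^*|\,d\mu\leq\frac{f_0}4,$$
and the function $t=\tilde f-f_{\hat m}$ satisfies $|t|>f_0/4$ almost everywhere on
$G$. Now $\|t\|^2=V_{\hat m}\leq V_m$ and
$\|t\|_\infty^2\leq(\int_{Q_m}|t^*|d\mu)^2\leq mV_m$. The first bound gives
$|G|\leq16V_m/f_0^2$. The second shows that $|G|=0$ unless $V_m>f_0^2/(16m)$. With
$\Lambda=f_0^2n/(128m)$, these two facts and \eqref{split} yield
\begin{equation}\label{length}
|G|\leq\frac{32}{f_0^2}\Big[V_m-\frac{f_0^2}{32m}\Big]_+
\leq\frac{64}{f_0^2n}\Big(\big[\|Z_1\|_m^2-\Lambda\big]_+
+\big[\|Z_2\|_m^2-\Lambda\big]_+\Big).
\end{equation}

By \eqref{restr}, $\Lambda\geq c(\ln n)^2\Delta(m)\geq800(1+\ln n)\Delta(m)$ for large
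$n$. Since $\sigma_m\leq1$, Proposition \ref{noise} with $x=\ln n$ gives
$$\E\big[\|Z_1\|_m^2-\Lambda\big]_+\leq64\Delta(m)n^{-3}\leq64n^{-2}.$$
By \eqref{restr} and Lemma \ref{calc}, $m^{2+\eta}\leq Cn$. So $m\leq C\sqrt n$, and
$z=\Lambda/m$ is at least $cn^{\eta/(2+\eta)}$. Proposition \ref{chain} gives
$$\E\big[\|Z_2\|_m^2-\Lambda\big]_+\leq C\sqrt n\big(e^{-cz^{1/4}}+n^{-5/2}\big)
\leq Cn^{-2}.$$
Inserting these two bounds in \eqref{length}, we find $\E|G|\leq Cn^{-3}$.\qed

\subsection{Technical Lemmas}\label{tech}

Bounds of the following kind are known. They can be deduced from Talagrand's
inequality, and \cite{janz} gives versions for martingales. The point here is the
short proof, in which \eqref{path} is a variant of inequality (3) of \cite{RS}.

\begin{lem}\label{vector}
Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in a real separable
Hilbert space. Suppose that $\|\xi_k\|\leq2$ and that
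$\E\langle h,\xi_k\rangle^2\leq\sigma^2\|h\|^2$ for all $h$, where $\sigma^2\leq1$.
Then, for $1\leq x\leq\sqrt n$,
$$\E\Big[\frac1n\|\xi_1+\dots+\xi_n\|^2-200(1+x\sigma^2)\Big]_+\leq16e^{-3x}.$$
\end{lem}

\begin{proof}
Let $T_k=\xi_1+\dots+\xi_k$, with $T_0=0$. Set $R_k=(n+\|T_k\|^2)^{1/2}$ and
$h_k=T_{k-1}/R_{k-1}$. By concavity of the square root,
$$R_k-R_{k-1}\leq\frac{R_k^2-R_{k-1}^2}{2R_{k-1}}
=\langle h_k,\xi_k\rangle+\frac{\|\xi_k\|^2}{2R_{k-1}}
\leq\langle h_k,\xi_k\rangle+\frac2{\sqrt n}.$$
Summing over $k$, we obtain
\begin{equation}\label{path}
\frac{\|T_n\|}{\sqrt n}\leq3+W,\qquad
W=\frac1{\sqrt n}\sum_{k=1}^n\langle h_k,\xi_k\rangle.
\end{equation}
Put $\tau=(1+x\sigma^2)^{1/2}$ and $\lambda=x/(2\tau)$, so that
$1/8\leq\lambda^2\leq n/4$. The vector $h_k$ depends only on $\xi_1,\dots,\xi_{k-1}$
and $\|h_k\|\leq1$. Hence \eqref{mgf} applies to each term of $\lambda W$ in turn,
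and $\E e^{\lambda W}\leq e^{\lambda^2\sigma^2}\leq e^{x/4}$. By \eqref{path},
$\|T_n\|/\sqrt n\leq10\tau+[W-7\tau]_+$. Squaring and using $[y]_+^2\leq e^y$, we get
\[
\E\Big[\frac{\|T_n\|^2}n-200\tau^2\Big]_+\leq2\,\E[W-7\tau]_+^2
\leq\frac2{\lambda^2}\,\E e^{\lambda(W-7\tau)}\leq16e^{x/4-7x/2}.\qedhere
\]
\end{proof}

\begin{lem}\label{calc}
There are $\eta,c,C>0$, depending only on the constants in A2, such that for all
$m\geq1$
\begin{enumerate}
\item $cm^{1+\eta}\leq\Delta(m)\leq\exp(Cm^{s+1})$,
\item $\max(1,\ln D_m)\,\sigma_m^2\leq Cm^{\rho_d}$.
\end{enumerate}
\end{lem}

\begin{proof}
By A2, $|q^*|^{-2}$ lies between two constant multiples of
$w(u)=(1+u^2)^\gamma\exp(2b|u|^s)$. For $u>0$,
$$(\ln w)'(u)=\frac{2\gamma u}{1+u^2}+2bsu^{s-1}.$$
This derivative is positive for large $u$, so $w\leq Cw(\pi m)$ on $[-\pi m,\pi m]$.
Its modulus is at most $Cm^{s-1}$ on $[2m,\pi m]$, so $w\geq cw(\pi m)$ on the
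subinterval $[\pi m-m^{1-s},\pi m]$. Hence
$$cm^{1-s}w(\pi m)\leq\Delta(m)\leq Cm\,w(\pi m).$$
This proves the first point, with $\eta=2\gamma$ if $s=0$ and $\eta=1$ if $s>0$. In
view of \eqref{sigma}, it also gives
$$\sigma_m^2\leq\min\Big\{1,\ C\Big(m^{s-1}\int_{-2\pi m}^{2\pi m}|q^*(u)|du\Big)^d\Big\}.$$
If $s>0$, then $q^*$ is integrable, so $\sigma_m^2\leq Cm^{-d(1-s)_+}$, while
$\ln D_m\leq Cm^s$. If $s=0$, the integral is at most $Cm^{1-\gamma'}$ with
$\gamma'=\min(\gamma,1/2)>0$, so $\sigma_m^2\leq Cm^{-d\gamma'}$, while
$\ln D_m\leq C\ln(2m)$. The second point follows in both cases.
\end{proof}

\end{document}
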